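# A sharp effective sample size for Gibbs measures arising in symmetric Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations a draw from a Gibbs measure is worth in Gaussian additive models with a transitive symmetry. Given $n$ observations and an inverse temperature $\beta=\eta n$ with $\eta\le 1$, we compare the error of the draw with the minimax risk at other sample sizes. The draw is always worth at least $\eta(2-\eta)n$ observations and, for $\eta\le 1/2$, at most $4\eta(1-\eta)n$. The comparisons are non-asymptotic and dimension-free, and neither sample size can be improved at any value of $\eta$. As a corollary, the statistical threshold of a model determines the smallest usable inverse temperature up to a factor of two. For models with an all-or-nothing transition, it determines this inverse temperature exactly. We apply the results to sparse spiked matrix and tensor models and to linear codes.

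## 1 Introduction

One way to estimate a parameter is to draw it from a Gibbs measure, whose density with respect to a prior is proportional to $\exp(-\beta\widehat R_n)$, where $\widehat R_n$ is the empirical risk. The user chooses the inverse temperature $\beta$. Small values flatten the landscape that a sampler must explore, but they also waste information in the data.

Ramsay et al. (2025) asked how large $\beta$ and the sample size $n$ must be for such a draw to land near the population minimizer. They proved a general concentration bound and applied it to, among other things, spiked matrix and tensor models. Their answer consists of two separate sufficient conditions. The condition on $n$ comes from uniform convergence of the empirical risk, and the condition on $\beta$ comes from the prior mass of a small ball. It does not say how the two resources trade against each other, or how the required $\beta$ relates to the statistical difficulty of the problem.

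When the loss is a negative log-likelihood, the Gibbs measure with $\beta=\eta n$ is a fractional posterior. These have a well-developed theory of contraction rates (Zhang, 2006; Bhattacharya et al., 2019); see Wang & Yang (2026) for recent bounds for general losses. In this theory $\eta n$ is commonly read as the effective sample size (Miller & Dunson, 2019; L'Huillier et al., 2023). Rates do not locate phase transitions, however, and in high dimensions a constant factor in the sample size can separate perfect recovery from none.

Exact results across temperatures are available for particular models. These include the random energy model and random codes (Derrida, 1981; Mézard & Montanari, 2009), and rank-one matrices with product priors (Guionnet et al., 2023). For general Gaussian additive models, Zadik (2026) relates the errors of maximum likelihood and Bayes estimators after integration over the signal strength. We seek a comparison that holds at each temperature and each sample size:

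> A draw from the Gibbs measure uses $n$ observations at inverse temperature $\beta$. How many observations would the best estimator need in order to do as well?

We answer this for Gaussian additive models whose parameter space is the orbit of a compact group, throughout the range $\beta\le n$. This class contains all the spiked models considered by Ramsay et al. (2025). The answer lies between two explicit functions of $\beta$ and $n$, and both are sharp. The lower one, $2\beta-\beta^2/n$, is familiar from the phase diagram of the random energy model. Our main result says that no symmetric model loses more from heating than that one does. To our knowledge, this extremal property is new.

The proof rests on an inequality between the free energy of the Gibbs measure and a mutual information, with no error term. We derive it from Wang's Harnack inequality, Talagrand's transportation inequality and the logarithmic Sobolev inequality.

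We illustrate the result on two classes of examples. Sparse spiked matrix and tensor models attain the lower sample size, and we obtain their exact phase boundary. Linear codes of high rate approach the upper one.

## 2 A comparison inequality

Let $X_1,\dots,X_n$ be i.i.d. observations and let $\widehat R_n(\theta)=n^{-1}\sum_i\ell(\theta,X_i)$. The estimator $\tilde\theta_n$ is a single draw from

$$\nu_\beta(d\theta)\propto\exp(-\beta\widehat R_n(\theta))\,\pi(d\theta).\tag{2.1}$$

We work under two conditions.

**Condition 1.** The parameter space $\Theta\subseteq\mathbb S^{D-1}$ is an orbit of a closed subgroup $G$ of $O(D)$, and $\pi$ is the $G$-invariant probability measure on $\Theta$.

**Condition 2.** For some $\theta_0\in\Theta$ we have $X_i\sim\mathcal N(\theta_0,I)$, and the loss is $\ell(\theta,x)=-\langle\theta,x\rangle$.

Other signal strengths and noise levels reduce to this case by rescaling $\beta$ and $n$. The data enter only through their mean, which has law $\mathcal N(\theta_0,I/n)$, so we allow sample sizes to be positive real numbers. The population risk is minimized at $\theta_0$, and $\beta=n$ gives the Bayes posterior.

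To state the result we need three quantities. The *error of the draw* is

$$\mathcal E(\beta,n)=\mathbb E\|\tilde\theta_n-\theta_0\|^2,$$

which does not depend on $\theta_0$. The *minimax risk* with $m$ observations is

$$\mathcal M(m)=\inf_{\hat\theta}\sup_{\theta_0\in\Theta}\mathbb E\|\hat\theta-\theta_0\|^2,$$

where $\hat\theta$ may take any value in $\mathbb R^D$. The posterior mean under $\pi$ is equivariant and so has constant risk. Hence $\mathcal M(m)$ is also the Bayes risk. It is nonincreasing, it is at most one, and $\mathcal E(m,m)=2\mathcal M(m)$. Lastly, with $\eta=\beta/n\le1$, the *lower and upper effective sample sizes* are

$$N_-=\eta(2-\eta)\,n,\qquad N_+=\begin{cases}4\eta(1-\eta)\,n,&\eta\le1/2,\\ n,&\eta\ge1/2.\end{cases}\tag{2.2}$$

**Theorem 2.1.** *Suppose that Conditions 1 and 2 hold and that $0<\beta\le n$. Then*

$$\mathcal E(\beta,n)\le\frac{2\mathcal M(m)}{1-m/N_-}\qquad\text{for all }0<m<N_-,\tag{2.3}$$

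$$\mathcal E(\beta,n)\ge2\Big(1-\frac{N_+}{m}\Big)\mathcal M(m)\qquad\text{for all }m>N_+,\tag{2.4}$$

$$0\le\mathbb E\langle\tilde\theta_n,\theta_0\rangle\le\frac{3\sqrt{1-\mathcal M(m)}}{1-N_-/m}\qquad\text{for all }m>N_-.\tag{2.5}$$

By (2.3), if any estimator is accurate with slightly fewer than $N_-$ observations, then the draw is accurate. By (2.4), if the draw is accurate, then slightly more than $N_+$ observations suffice for accurate estimation. Inequality (2.5) is a stronger converse for the regime of weak correlation. If slightly more than $N_-$ observations give no correlation with $\theta_0$, then neither does the draw.

The upper bound also holds with high probability.

**Theorem 2.2.** *In the setting of Theorem 2.1, let $\beta^2/n\le m<N_-$ and $\Delta=N_--m$. For all $t>0$ with $t^2\ge4N_-\mathcal M(m)/\Delta$,*

$$\Pr\big(\|\tilde\theta_n-\theta_0\|\ge t\big)\le2\exp\Big(-\frac{n\Delta^2t^2}{1152\,\beta^2}\Big)+2\exp\Big(-\frac{\Delta t^2}{16}\Big).\tag{2.6}$$

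The two terms correspond to the sampling error and energy-entropy terms of Ramsay et al. (2025). Here neither involves the dimension, a uniform deviation bound or a prior mass. For example, let $n\ge2\beta$ and take $m=\beta$. The draw is then within distance $t$ of $\theta_0$ with probability at least $1-\delta$, provided that $\mathcal M(\beta)\le t^2/12$ and $\beta\ge C\log(4/\delta)/t^2$ for a universal constant $C$.

We next consider sequences of models. We call $n^*$ a *recovery threshold* if $\mathcal M(cn^*)\to0$ for every $c>1$ and $\liminf\mathcal M(cn^*)>0$ for every $c\in(0,1)$. The threshold is *all-or-nothing* if, in addition, $\mathcal M(cn^*)\to1$ for every $c\in(0,1)$.

**Corollary 2.3.** *Consider a sequence of models satisfying Conditions 1 and 2, with recovery threshold $n^*$ and with $0<\beta\le n$.*

1. *If $\liminf N_-/n^*>1$, then $\mathcal E(\beta,n)\to0$.*
2. *If $\limsup N_+/n^*<1$, then $\liminf\mathcal E(\beta,n)>0$.*
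3. *If the threshold is all-or-nothing and $\limsup N_-/n^*<1$, then $\mathcal E(\beta,n)\to2$.*

To read this as a statement about temperature, suppose that $\liminf n/n^*>1$. The equation $N_-=n^*$ is solved by

$$\beta^*=\frac{n^*}{1+\sqrt{1-n^*/n}},\tag{2.7}$$

and $N_+=n^*$ is solved by $\beta^*/2$. The smallest inverse temperature that gives consistency therefore lies asymptotically between $\beta^*/2$ and $\beta^*$. For all-or-nothing models it equals $\beta^*$. In those models, an unlimited surplus of data lowers the required inverse temperature from $n^*$ to $n^*/2$ and no further.

*Remark* 2.4. Let $\mathcal I(m)$ be the mutual information between $\theta_0\sim\pi$ and $m$ observations. Behind Theorem 2.1 are the inequalities

$$\mathcal I(N_-)\le-\mathbb E\log\int e^{-\beta(\widehat R_n(\theta)-\widehat R_n(\theta_0))}\,\pi(d\theta)\le\mathcal I(N_+).\tag{2.8}$$

As $n\to\infty$, the outer terms become $\mathcal I(2\beta)$ and $\mathcal I(4\beta)$. In that limit, the classical bounds for general priors are $\mathcal I(\beta)$ and $\mathcal I(4\beta)$; see Haussler & Opper (1997).

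*Remark* 2.5. Symmetry is responsible for the gain from $\beta$ to $N_-=(2-\eta)\beta$. Take $\Theta=\{\pm1\}$ with the non-invariant prior $\pi(\{1\})=e^{-S}$, let $S\to\infty$, and fix $\delta\in(0,1)$. Thresholding the sample mean just below one shows that the Bayes risk is $o(e^{-S})$ when $m=(1+\delta)S/2$. If $\beta=(1-\delta)S/2$, however, the Gibbs odds of $1$ against $-1$ tend to zero under $\theta_0=1$, whatever the value of $n\ge\beta$. The prior-averaged error of the draw is then at least $(4-o(1))e^{-S}$.

## 3 Sparse spiked matrix and tensor models

In a spiked tensor model of order $k\ge2$, the parameter space is $\Theta=\{x^{\otimes k}:x\in E\}$ for some $E\subseteq\mathbb S^{d-1}$. Condition 1 holds for the spherical, Rademacher and sparse choices of $E$. The groups are induced by rotations, sign changes and coordinate permutations, respectively. Thus Theorems 2.1 and 2.2 apply to all three.

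In the sparse case we obtain the exact boundary. Let $E$ consist of the unit vectors in $\{0,1/\tau\}^d$, so that the integer $\tau^2$ is the size of the support. Write $\theta_0=x_0^{\otimes k}$ and $\tilde\theta_n=\tilde x_n^{\otimes k}$. Then $\langle\tilde x_n,x_0\rangle$ is the fraction of the support recovered by the draw.

Niles-Weed & Zadik (2020) proved that, for fixed $k\ge2$ and $1\le\tau^2=o(d)$, this model has the all-or-nothing threshold

$$n^*=2\tau^2\log(d/\tau^2).\tag{3.1}$$

Their theorem concerns the Bayes risk, and so describes the draw at $\beta=n$. Corinzia et al. (2021) studied maximum likelihood for very sparse signals. Combining (3.1) with Corollary 2.3 covers every $\beta\le n$ and every sublinear sparsity.

**Theorem 3.1.** *Fix $k\ge2$ and $\delta\in(0,1)$. Let $d\to\infty$, with $1\le\tau^2=o(d)$ and $0<\beta\le n$. Then, in probability,*

$$\langle\tilde x_n,x_0\rangle\to\begin{cases}1,&\text{if }\ \beta-\dfrac{\beta^2}{2n}\ge(1+\delta)\,\tau^2\log(d/\tau^2),\\[2ex] 0,&\text{if }\ \beta-\dfrac{\beta^2}{2n}\le(1-\delta)\,\tau^2\log(d/\tau^2).\end{cases}$$

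For comparison, we translate this into the normalization of Ramsay et al. (2025). There one observes $n$ matrices $\lambda v_0v_0^\top+W^{(i)}$, where $v_0\in\{0,1\}^d$ has $\tau^2$ nonzero entries. The noise is symmetric Gaussian, with variance one off the diagonal and two on it, and the loss of $v$ on a matrix $A$ is $-v^\top Av$. Matching the mean and covariance of the exponent in (2.1), their pair $(\beta,n)$ corresponds to our pair $(\beta\lambda\tau^4,\,n\lambda^2\tau^4/2)$. For $\beta\le n\lambda/2$, the transition therefore occurs at

$$\beta\Big(\lambda-\frac\beta n\Big)=\frac{\log(d/\tau^2)}{\tau^2}.$$

At fixed relative accuracy, their sufficient condition on $\beta$ is an unspecified multiple of $\log d/(\lambda\tau^2)$. Theorem 3.1 gives the leading constant, its dependence on $n$, and the converse.

## 4 Linear codes

Our second example is finite-temperature decoding (Ruján, 1993), with the decoder returning one sampled codeword. Let $\mathcal C$ be a subgroup of $\{\pm1\}^d$ and let $\Theta=\mathcal C/\sqrt d$. The code acts on itself by sign changes, so Condition 1 holds. Condition 2 describes a Gaussian channel with signal-to-noise ratio $n/d$ per bit.

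The expected fraction of bits that the draw gets wrong is $\mathcal E(\beta,n)/4$. Let $P_{\rm bit}(m)$ be the smallest such fraction achievable from $m$ observations, for a uniformly random codeword. Since $\mathcal M(m)\le4P_{\rm bit}(m)$, Theorem 2.1 gives

$$\frac{\mathcal E(\beta,n)}{4}\le\frac{2P_{\rm bit}(m)}{1-m/N_-},\qquad m<N_-.$$

Thus tempering the likelihood by $\eta$ costs at most a factor $\eta(2-\eta)$ in signal-to-noise ratio, for every linear code. For instance, Reed–Muller codes have vanishing optimal bit error rate at all rates below capacity (Reeves & Pfister, 2024). The draw therefore has vanishing bit error rate on these codes at all rates below the capacity of the channel with signal-to-noise ratio $\eta(2-\eta)n/d$.

Some codes tolerate considerably more heat, and they show that $N_+$ cannot be lowered.

**Theorem 4.1.** *For every $\eta\in(0,1]$ and $c\in(0,1)$, there is a sequence of linear codes and sample sizes $n$ such that*

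$$\mathcal E(\eta n,n)\to0\qquad\text{and}\qquad\liminf\mathcal M(cN_+)>0.$$

## 5 Technical details

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$ and let $W\sim\gamma$. The standard Gaussian inequalities that we use are collected in Lemma A.1. Define

$$L_m(y)=\int e^{\sqrt m\langle y,\theta\rangle-m/2}\,\pi(d\theta),\qquad P_m=L_m\gamma,\qquad K(m)=\int\log L_m\,dP_m.$$

Thus $P_m$ is the law of $\sqrt m\,\theta+W$ for an independent $\theta\sim\pi$, and $K(m)=\mathrm{KL}(P_m\|\gamma)$. The definition of mutual information and the I-MMSE formula (Guo et al., 2005) give

$$\mathcal I(m)=\frac m2-K(m)=\frac12\int_0^m\mathcal M(u)\,du.\tag{5.1}$$

By Condition 1, $L_m$ is $G$-invariant. Moreover, every $G$-invariant integrable function $f$ satisfies

$$\int f\,dP_m=\mathbb Ef(\sqrt m\,\theta_0+W).\tag{5.2}$$

For $s,\beta>0$, set

$$H_{s,\beta}(\theta)=\sqrt s\,\langle W,\theta-\theta_0\rangle-\frac\beta2\|\theta-\theta_0\|^2,\qquad F(s,\beta)=\mathbb E\log\int e^{H_{s,\beta}}\,d\pi.$$

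When $s=\beta^2/n$, the process $H_{s,\beta}$ has the law of $-\beta(\widehat R_n(\cdot)-\widehat R_n(\theta_0))$. In that case $N_-=2\beta-s$, and (5.2) yields

$$F(s,\beta)=-\frac{N_-}2+\int\log L_s\,dP_n.\tag{5.3}$$

The function $F$ does not depend on $\theta_0$. For fixed $s$ it is convex in $\beta$, and

$$\partial_\beta F(s,\beta)=-\tfrac12\,\mathcal E(\beta,\beta^2/s).\tag{5.4}$$

The theorems follow from two bounds on $F$. The first is the main step.

**Lemma 5.1.** *For $0<s\le\beta$, we have $F(s,\beta)\le-\mathcal I(2\beta-s)$.*

**Lemma 5.2.** *For all $s,\beta,m>0$ and $\rho\in[0,1]$,*

$$F(s,\beta)\ge-\mathcal I(m)+\Big(\rho\sqrt{sm}+\frac{(1-\rho^2)m}4-\beta\Big)\mathcal M(m).$$

*Proof of Theorem 2.1.* Let $s=\beta^2/n$, so that $s\le\beta\le N_-\le N_+$, and write $\mathcal E=\mathcal E(\beta,n)$. For $m\ge s$, put $\beta_m=(s+m)/2$. Lemma 5.1 gives $F(s,\beta_m)\le-\mathcal I(m)$. The convex function $F(s,\cdot)$ lies above its tangent at $\beta$, and $\beta-\beta_m=(N_--m)/2$. By (5.4),

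$$\frac{N_--m}4\,\mathcal E\le-\mathcal I(m)-F(s,\beta)\qquad\text{for all }m\ge s.\tag{5.5}$$

We insert three different lower bounds on $F(s,\beta)$.

First, Lemma 5.2 with $\rho=1$ shows that, for $m\ge s$,

$$-\mathcal I(m)-F(s,\beta)\le(\beta-\sqrt{sm})\,\mathcal M(m)\le\frac{N_-}2\,\mathcal M(m).\tag{5.6}$$

This proves (2.3) for $s\le m<N_-$. If $\beta<n$, taking $m=s$ in (5.5) and in the first inequality of (5.6) gives $\mathcal E\le2\mathcal M(s)$. If $\beta=n$, the same bound holds with equality. Since $\mathcal M$ is nonincreasing, (2.3) follows for $m<s$ as well.

Second, we claim that $F(s,\beta)\ge-\mathcal I(N_+)$. If $\eta\ge1/2$, apply Lemma 5.2 with $m=n$ and $\rho=1$. If $\eta<1/2$, apply it with

$$m=N_+=4(\beta-s),\qquad\rho=2\sqrt{s/m}=\sqrt{\eta/(1-\eta)}.$$

In both cases the coefficient of $\mathcal M(m)$ vanishes. This proves the claim and, with Lemma 5.1, also (2.8). For $m>N_+$, (5.5) and (5.1) now give

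$$\frac{m-N_-}4\,\mathcal E\ge\mathcal I(m)-\mathcal I(N_+)\ge\frac{m-N_+}2\,\mathcal M(m),$$

which implies (2.4).

Third, let $m>N_-$. Substituting $\mathcal E=2-2\mathbb E\langle\tilde\theta_n,\theta_0\rangle$, (5.1) and (5.3) into (5.5), we obtain

$$\frac{m-N_-}2\,\mathbb E\langle\tilde\theta_n,\theta_0\rangle\le K(m)-\int\log L_s\,dP_n.\tag{5.7}$$

Let $\bar\theta=\int\theta\,d\pi$. The average over $W$ of the probability measure proportional to $e^{\sqrt s\langle W,\theta\rangle}\pi(d\theta)$ is $G$-invariant, so it equals $\pi$. Hence $\mathbb E\nabla\log L_s(W)=\sqrt s\,\bar\theta$. As $\log L_s$ is convex,

$$\int\log L_s\,dP_n\ge\int\log L_s\,d\gamma+\sqrt{ns}\,\|\bar\theta\|^2\ge\int\log L_s\,d\gamma.$$

As $\log L_s$ is $\sqrt s$-Lipschitz, Lemma A.1(iii) bounds the last integral below by $K(s)-\sqrt{2sK(s)}$.

Put $q=1-\mathcal M(m)$. By (5.1), $0\le K(u)\le uq/2$ for $u\le m$. The right-hand side of (5.7) is therefore at most $mq/2+s\sqrt q\le3m\sqrt q/2$. This is the upper bound in (2.5). The lower bound says that $\mathcal E\le2$, which follows from (2.3) as $m\downarrow0$. $\square$

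*Proof of Theorem 2.2.* Keep the notation above. Let $A=\{\theta:t\le\|\theta-\theta_0\|<2t\}$. We first bound $\Pr(\tilde\theta_n\in A)$, and may assume that $\pi(A)>0$. Set

$$U=\log\int_Ae^{H_{s,\beta}}\,d\pi,\qquad V=\log\int e^{H_{s,\beta}}\,d\pi.$$

On $A$ we have $H_{s,\beta}\le H_{s,\beta_m}-\Delta t^2/4$, so Lemma 5.1 gives $\mathbb EU\le-\mathcal I(m)-\Delta t^2/4$. By (5.6) and the assumption on $t$, $\mathbb EV\ge-\mathcal I(m)-\Delta t^2/8$. Thus $\mathbb E(U-V)\le-\Delta t^2/8$.

As a function of $W$, $U$ is $2t\sqrt s$-Lipschitz. The function $V$ is convex and Lipschitz, and (2.3) gives $\mathbb E\|\nabla V\|^2\le s\mathcal E\le st^2/2$. Let $c\in(0,1]$. Since $U\le V$, the Cauchy–Schwarz inequality and Lemma A.1(v) yield

$$\Pr(\tilde\theta_n\in A)=\mathbb Ee^{U-V}\le\mathbb Ee^{c(U-V)}\le\exp\Big(-\frac{c\Delta t^2}8+\frac92c^2st^2\Big).$$

With $c=\min\{1,\Delta/(72s)\}$, this is at most $e^{-\kappa t^2}$, where $\kappa=\min\{\Delta/16,\ \Delta^2/(1152s)\}$.

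The same estimate holds with $2^jt$ in place of $t$. Hence $\Pr(\|\tilde\theta_n-\theta_0\|\ge t)\le\sum_{j\ge0}e^{-4^j\kappa t^2}$. If $e^{-\kappa t^2}\le1/2$, the sum is at most $2e^{-\kappa t^2}$. Otherwise (2.6) is trivial. $\square$

We prepare the proof of Lemma 5.1 with two lemmas. The first compares a Rényi divergence with a Kullback–Leibler divergence at a larger sample size. Its proof adapts the differentiation argument of Gross (1975). The difference is that, by (5.2), the logarithmic Sobolev inequality can be applied under the mixture $P_t$.

**Lemma 5.3.** *For all $m>0$ and $p>1$,*

$$\log\int L_{m/p}^{\,p}\,d\gamma\le(p-1)K(m).$$

*Proof.* Define

$$\Phi(p,t)=\log\int L_t^p\,d\gamma,\qquad J(p,t)=e^{-\Phi(p,t)}\int\|\nabla\log L_t\|^2L_t^p\,d\gamma.$$

The function $L_t$, its reciprocal and its derivatives grow at most exponentially in $\|y\|$, locally uniformly in $t>0$. This justifies the differentiations below.

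From the definition, $2t\,\partial_tL_t=\langle y,\nabla L_t\rangle-\operatorname{div}\nabla L_t$. Gaussian integration by parts then gives

$$\partial_t\Phi=\frac{p(p-1)}{2t}\,J.\tag{5.8}$$

Apply Lemma A.1(i) to $f=L_t^{p-1}$ under $\mathcal N(\sqrt t\,\theta_0,I)$. The functions $f$, $f\log f$ and $\|\nabla f\|^2/f$ are $G$-invariant. By (5.2), we may therefore replace this Gaussian measure by $L_t\gamma$ in every integral. Dividing by $e^\Phi$, we get

$$(p-1)\,\partial_p\Phi-\Phi\le\frac{(p-1)^2}2\,J.\tag{5.9}$$

Along the curve $t=m/p$ we have $dt/dp=-t/p$. By (5.8) and (5.9),

$$\frac d{dp}\,\frac{\Phi(p,m/p)}{p-1}=\frac{(p-1)\,\partial_p\Phi-\Phi}{(p-1)^2}-\frac{t\,\partial_t\Phi}{p(p-1)}\le\frac J2-\frac J2=0.$$

Since $\Phi(1,t)=0$ for all $t$, the ratio tends to $\partial_p\Phi(1,m)=K(m)$ as $p\downarrow1$. $\square$

The second lemma uses no symmetry. For $\rho\in[0,1]$, let $T_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,W)$. These operators preserve $\gamma$ and satisfy

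$$T_\rho T_{\rho'}=T_{\rho\rho'},\qquad T_\rho L_m=L_{\rho^2m},\qquad\int T_\rho f\,dP_m=\int f\,dP_{\rho^2m}.\tag{5.10}$$

**Lemma 5.4.** *Let $1<p<2$ and $r=\sqrt{p(2-p)}$. If $h>0$ and $\log h$ is Lipschitz, then pointwise on $\mathbb R^D$,*

$$p\log T_{\sqrt{2-p}}\,h\le T_r\big[\log T_{1/\sqrt p}(h^p)\big].$$

*Proof.* Put $f=\log T_{1/\sqrt p}\,h$ and $g=p^{-1}\log T_{1/\sqrt p}(h^p)$. Both functions are Lipschitz. Let $\sigma^2=1-1/p$. For $z,z'\in\mathbb R^D$ and $v=(z-z')/\sqrt{p-1}$, a shift of the Gaussian variable gives

$$e^{f(z)}=\mathbb E\Big[h\big(z'/\sqrt p+\sigma W\big)\,e^{\langle v,W\rangle-\|v\|^2/2}\Big].$$

The $L^{p/(p-1)}$ norm of the exponential factor is $\exp(\|v\|^2/(2(p-1)))$. Hölder's inequality thus yields

$$f(z)\le g(z')+\frac{\|z-z'\|^2}{2(p-1)^2}.\tag{5.11}$$

This is the Gaussian case of the Harnack inequality of Wang (1997).

Our choice of $r$ gives $1-r^2=(p-1)^2$. Hence $T_r$, evaluated at $y$, integrates against $\mathcal N(ry,(p-1)^2I)$. The quadratic term in (5.11) is exactly the one allowed by Lemma A.1(iv) for this measure, so $\log T_r(e^f)\le T_rg$. Finally, $T_r(e^f)=T_{r/\sqrt p}\,h=T_{\sqrt{2-p}}\,h$. $\square$

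*Proof of Lemma 5.1.* Let $n=\beta^2/s$ and $N=2\beta-s$. By (5.1) and (5.3), we must show that

$$\int\log L_s\,dP_n\le K(N).$$

If $s=\beta$, this is an identity. Otherwise take $p=2-s/\beta\in(1,2)$ and $r=\sqrt{p(2-p)}$. Then

$$(2-p)\beta=s,\qquad r^2n=p\beta=N.$$

Apply Lemma 5.4 to $h=L_\beta$ and integrate against $P_n$. By (5.10),

$$p\int\log L_s\,dP_n\le\int\log T_{1/\sqrt p}(L_\beta^p)\,dP_N.$$

For a positive function $\varphi$, Jensen's inequality applied to $\log(\varphi/L_N)$ gives $\int\log\varphi\,dP_N\le K(N)+\log\int\varphi\,d\gamma$. Since $T_{1/\sqrt p}$ preserves $\gamma$ and $\beta=N/p$, we conclude that

$$p\int\log L_s\,dP_n\le K(N)+\log\int L_{N/p}^{\,p}\,d\gamma\le pK(N),$$

where the last step is Lemma 5.3. $\square$

*Proof of Lemma 5.2.* Let $\theta\sim\pi$ and $Z\sim\gamma$ be independent, and put $Y=\sqrt m\,\theta+Z$. Let $\theta'$ be a conditionally independent draw from the law of $\theta$ given $Y$. Then $\mathbb E\|\theta'-\theta\|^2=2\mathcal M(m)$. Also $(Y,\theta')$ has the same law as $(Y,\theta)$, so $\mathbb E\langle Y,\theta'-\theta\rangle=0$. It follows that

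$$\mathbb E\langle Z,\theta'-\theta\rangle=\sqrt m\,\mathcal M(m).\tag{5.12}$$

Write $\mathsf I$ for mutual information. The draw $\theta'$ depends on $(\theta,Z)$ only through $Y$, so

$$\mathcal I(m)=\mathsf I(\theta';\theta,Z)=\mathsf I(\theta';\theta)+Q,\qquad Q=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid\theta,\theta')\,\big\|\,\gamma\big).$$

Lemma A.1(iii) gives $\mathbb E\|\mathbb E[Z\mid\theta,\theta']\|^2\le2Q$. With (5.12) and the Cauchy–Schwarz inequality, this shows that $Q\ge m\mathcal M(m)/4$.

Now let $W=\rho Z+\sqrt{1-\rho^2}\,Z'$, where $Z'\sim\gamma$ is independent of everything else. Then $W$ is standard Gaussian and independent of $\theta$. Applying Lemma A.1(ii) conditionally on $(\theta,\theta')$,

$$\mathsf I(\theta';\theta,W)\le\mathsf I(\theta';\theta)+\rho^2Q\le\mathcal I(m)-\frac{(1-\rho^2)m}4\,\mathcal M(m).\tag{5.13}$$

We may compute $F$ with $\theta$ in place of $\theta_0$. Use the Gibbs variational inequality $\log\int e^H\,d\pi\ge\int H\,d\nu-\mathrm{KL}(\nu\|\pi)$ with $\nu=\mathrm{Law}(\theta'\mid\theta,W)$. Since $\theta'\sim\pi$, taking expectations gives

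$$F(s,\beta)\ge\sqrt s\,\mathbb E\langle W,\theta'-\theta\rangle-\beta\mathcal M(m)-\mathsf I(\theta';\theta,W).$$

By (5.12), the first term equals $\rho\sqrt{sm}\,\mathcal M(m)$. Substituting (5.13) completes the proof. $\square$

*Remark* 5.5 (Sharpness of both sample sizes). Fix $\eta\in(0,1]$ and $c>1$. In the sparse model of Section 3, choose $n$ so that $N_-=n^*/\sqrt c$. Then $\mathcal M(cN_-)\to0$, while $\mathcal E(\eta n,n)\to2$. Hence no bound of the form $\mathcal E\le C\mathcal M(cN_-)$ holds for all models, even if $C$ depends on $\eta$ and $c$. Likewise, Theorem 4.1 rules out every bound of the form $\mathcal E\ge\mathcal M(cN_+)/C$ with $c<1$.

## A Auxiliary lemmas and remaining proofs

The following facts are standard. Part (i) is due to Gross (1975), and (ii) is the resulting decay of entropy along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). Part (iii) is due to Talagrand (1996), and (iv) is its dual form (Bobkov & Götze, 1999).

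**Lemma A.1.** *Let $\mu=\mathcal N(a,\sigma^2I)$, and let $\mathcal W_2$ denote the quadratic Wasserstein distance.*

*(i) If $\sigma=1$, then every smooth $f>0$ with $\log f$ Lipschitz satisfies*

$$\int f\log f\,d\mu-\int f\,d\mu\,\log\int f\,d\mu\le\frac12\int\frac{\|\nabla f\|^2}f\,d\mu.$$

*(ii) If $Z'\sim\gamma$ is independent of a random vector $Z$ and $\rho\in[0,1]$, then*

$$\mathrm{KL}\big(\mathrm{Law}(\rho Z+\sqrt{1-\rho^2}\,Z')\,\|\,\gamma\big)\le\rho^2\,\mathrm{KL}(\mathrm{Law}(Z)\,\|\,\gamma).$$

*(iii) Every probability measure $\nu$ satisfies $\mathcal W_2^2(\nu,\mu)\le2\sigma^2\,\mathrm{KL}(\nu\|\mu)$. In particular, the squared distance between their means obeys the same bound.*

*(iv) Suppose that $f$ and $g$ are continuous with at most linear growth, and that $f(z)\le g(z')+\|z-z'\|^2/(2\sigma^2)$ for all $z,z'$. Then $\log\int e^f\,d\mu\le\int g\,d\mu$.*

*(v) Let $b>0$. If $U$ is a $\Lambda$-Lipschitz function of $W\sim\gamma$, and $V$ is a smooth convex Lipschitz function of $W$, then*

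$$\log\mathbb Ee^{b(U-\mathbb EU)}\le\frac{b^2\Lambda^2}2,\qquad\log\mathbb Ee^{-b(V-\mathbb EV)}\le\frac{b^2}2\,\mathbb E\|\nabla V\|^2.$$

*Proof of (iv) and (v).* Let $\nu\propto e^f\mu$. Then $\log\int e^f\,d\mu=\int f\,d\nu-\mathrm{KL}(\nu\|\mu)$. Integrating the hypothesis of (iv) against an optimal coupling of $\nu$ and $\mu$, and using (iii), proves (iv).

For (v), apply (iv) first with $f=bU$ and $g=bU+b^2\Lambda^2/2$, and then with $f=-bV$ and $g=-bV+b^2\|\nabla V\|^2/2$. In the second case the hypothesis follows from $V(z)\ge V(z')+\langle\nabla V(z'),z-z'\rangle$. $\square$

*Proof of Corollary 2.3.* For the first statement, choose $c>1$ such that eventually $N_-\ge c^2n^*$, and apply (2.3) with $m=cn^*$. For the second, choose $c<1$ such that eventually $N_+\le c^2n^*$, and apply (2.4) with $m=cn^*$. For the third, choose $c<1$ such that eventually $N_-\le c^2n^*$. Then (2.5) with $m=cn^*$ gives $\mathbb E\langle\tilde\theta_n,\theta_0\rangle\to0$. $\square$

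*Proof of Theorem 3.1.* By (3.1), the two hypotheses read $N_-\ge(1+\delta)n^*$ and $N_-\le(1-\delta)n^*$. Corollary 2.3 shows that $\mathbb E\langle\tilde x_n,x_0\rangle^k=1-\mathcal E(\beta,n)/2$ tends to one in the first case and to zero in the second. Since $0\le\langle\tilde x_n,x_0\rangle\le1$, convergence in probability follows. $\square$

*Proof of Theorem 4.1.* We use the classical random parity-check construction and Bhattacharyya bound (Gallager, 1968). Let $\xi\sim\mathcal N(0,1)$. Since $c<1$, we can fix $a$ so large that

$$\Pr(\xi>\sqrt{ca})\ge3\varepsilon,\qquad\text{where }\varepsilon=e^{-a/2}.\tag{A.1}$$

For block length $d$, choose $n$ so that $N_+=ad$. Put $\beta=\eta n$ and $s=\beta^2/n$.

We first construct a code on which the draw succeeds. Suppose that $\theta$ differs from $\theta_0$ in $w$ coordinates, so that $\|\theta-\theta_0\|^2=4w/d$. Let $b=\min\{1,1/(2\eta)\}$, and note that $b\beta-b^2s=N_+/4$. As $H_{s,\beta}(\theta_0)=0$,

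$$\Pr(\tilde\theta_n=\theta)\le\mathbb E\min\{1,e^{H_{s,\beta}(\theta)}\}\le\mathbb Ee^{bH_{s,\beta}(\theta)}=e^{-N_+\|\theta-\theta_0\|^2/8}=\varepsilon^w.$$

Impose $j=\lceil2\varepsilon d\rceil$ independent, uniformly random parity checks on $\{\pm1\}^d$. The resulting code has at least $2^{d-j}$ words. Each word other than the identity belongs to it with probability $2^{-j}$. Hence some choice of the checks gives

$$\Pr(\tilde\theta_n\ne\theta_0)\le2^{-j}(1+\varepsilon)^d\le e^{-(2\log2-1)\varepsilon d}.$$

For these codes, $\mathcal E(\beta,n)\to0$.

Next let $m=cN_+=cad$, let $\theta_0$ be uniform on $\Theta$, and put $Y=\sqrt m\,\theta_0+W$. Each bit passes through a Gaussian channel with signal-to-noise ratio $ca$, and is either constant or uniformly distributed. Let $h_2$ be the binary entropy in nats, so that $h_2(u)\ge\min\{u,1-u\}$. By (A.1), a uniform bit has conditional entropy at least $3\varepsilon$ given its own channel output. The channel is memoryless, so $\mathcal I(m)\le d(\log2-3\varepsilon)$. For large $d$, the conditional entropy of $\theta_0$ given $Y$ is therefore at least

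$$(d-j)\log2-d(\log2-3\varepsilon)\ge\varepsilon d.$$

On the other hand, subadditivity of entropy, Fano's inequality and concavity of $h_2$ bound this conditional entropy above by $d\,h_2(P_{\rm bit}(m))$. Thus $P_{\rm bit}(m)$ is bounded away from zero.

Finally, round each coordinate of the posterior mean to its sign. Each incorrect sign contributes at least $1/d$ to the squared error of the posterior mean, so $P_{\rm bit}(m)\le\mathcal M(m)$. Hence $\liminf\mathcal M(cN_+)>0$. $\square$
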